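\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb X}
\newcommand{\Xh}{\hat{\mathbb X}}
\newcommand{\U}{\mathbb U}
\newcommand{\Y}{\mathbb Y}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathbf M}
\newcommand{\Mh}{\widehat{\mathbf M}}
\newcommand{\Mt}{\widetilde{\mathbf M}}
\newcommand{\Ca}{\mathbf C}
\newcommand{\Tr}{\mathbf t}
\newcommand{\Wt}{\boldsymbol v}
\newcommand{\rel}{\mathcal R}
\newcommand{\Sat}{\mathcal S^{\pi}_{\varepsilon,\delta}}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\cdf}{cdf}

\begin{document}

\title{A Short Proof of Sub-Simulation for Linearly Parameterized
Gaussian Systems via Density Overlap}
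\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns correct-by-design control of stochastic systems that
are linear in their unknown parameters and have additive Gaussian noise of
known, nonsingular covariance. Sch\"on, van Huijgevoort, Haesaert, and
Soudjani showed that the Bayesian point estimate of such a system is in a
sub-simulation relation with every model in a posterior ellipsoid, under
one common control refinement. We give a short proof of their theorem with
the same kernel, refinement, and error bound. All structural requirements
reduce to the fact that the minimum of two densities is at most each of
them. The error bound takes one scalar integral and the Cauchy--Schwarz
inequality. The same integral can also be averaged over the Gaussian
posterior. For co-safe specifications, and an ellipsoid threshold at least
equal to the state dimension, this shows that the robust value is itself a
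lower bound on the posterior satisfaction probability, with no credible set
and no confidence factor.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ontrollers} for safety-critical systems are often designed
on models learned from data. A guarantee obtained on such a model is useful
only if it carries over to the system that produced the data. Simulation
relations provide this transfer, but the controller they produce may depend
on the very parameters that are unknown.

Sch\"on, van Huijgevoort, Haesaert, and Soudjani \cite{source} remove this
dependence by means of \emph{sub-simulation relations}. Their main theorem
\cite[Theorem~5]{source} treats nonlinear systems that are linear in the
parameters and have additive Gaussian noise of known, nonsingular
covariance. It relates the estimated model to every model in a posterior
ellipsoid, with an explicit error that depends on the state and the input.
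The proof is a five-part appendix, in which the requirements are checked
one after another by integrating products of Dirac measures over the noise.
This suggests the following question.

\begin{problem}\label{prob:main}
Is there a short, self-contained argument that establishes the relation and
the control refinement of \cite[Theorem~5]{source} together, with no loss
in the error bound?
\end{problem}

Theorem~\ref{thm:ssr} answers this question. The idea is to describe each
transition by the density of the successor state. On the relation, the
refinement simply copies that state. The refined transition is then the
true density placed on the diagonal, and the coupling is the minimum of the
true and the estimated density placed on the diagonal. The support
condition, both marginal conditions, and the validity of the refinement can
be read off at once. Only the total mass has to be computed.

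This description also shortens the step from the relation to a guarantee.
In \cite[Theorem~4]{source}, the worst case is taken over a credible set,
and the resulting robust value is multiplied by the confidence $1-\alpha$.
We average a one-step inequality over the posterior instead. For the above
systems and co-safe specifications, Theorem~\ref{thm:post} removes the
factor $1-\alpha$ whenever the threshold defining the ellipsoid is at least
the state dimension. The threshold of \cite{source} has this property for
all $\alpha\le0.31$. Avoiding the credible set matters, because the
ellipsoid of \cite{source} can have posterior mass below $1-\alpha$.

\subsection{Paper structure}
Sec.~\ref{sec:prelim} fixes the models and definitions.
Sec.~\ref{sec:ssr} contains the whole proof of the main theorem, and
nothing after it is needed for that proof. Sec.~\ref{sec:control} derives
the satisfaction guarantees, and Sec.~\ref{sec:case} evaluates the
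constants for two examples of \cite{source}. Sec.~\ref{sec:discussion}
compares the arguments and lists their limitations.

\subsection{Related work}
Approximate simulation relations for general Markov decision processes are
developed in \cite{hsa}, and the robust dynamic programming recursion that
we use is due to \cite{hs}. The conference paper \cite{cdc} introduces
sub-simulation relations and leaves the proofs to \cite{source}. The
statement of Theorem~\ref{thm:ssr} and all objects in it come from these
two papers. Later work studies alternating simulations for uncertain
systems \cite{ba} and data-driven factored abstractions \cite{nmsa}. We
know of no proof of \cite[Theorem~5]{source} other than the original.

Our tools are classical. Placing the minimum of two densities on the
diagonal is the first half of the maximal coupling construction
\cite{lindvall}. The overlap of two shifted Gaussians is used for
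simulation relations in \cite{vhh}. The paper \cite{source} itself observes
that its kernel lies on the diagonal, although its proof works in the noise
variables. Our norm estimate is the one of \cite{source}, obtained without
Kronecker products.

The argument of Sec.~\ref{sec:control} belongs to the family of simulation
lemmas \cite{ks}. The device of testing the model error on the \emph{true}
value function, which leaves only the learned kernel in the recursion,
appears for discounted rewards in \cite{mopo}. The paper \cite{ssl} uses
posterior variances to correct the rewards of a mean model. We combine
these ideas with the recursion of \cite{hs} and prove the resulting bound
directly.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
\subsection{Preliminaries}
Spaces are Polish, and relations, maps, kernels, and policies are Borel.
Vectors carry the Euclidean norm and matrices the spectral norm. We write
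$\varphi$ and $\cdf$ for the density and the distribution function of a
standard normal variable, and $\chi^{-1}(\,\cdot\,|k)$ for the quantile
function of the chi-squared law with $k$ degrees of freedom. Inequalities
between measures are meant on every Borel set.

A \emph{general Markov decision process} (gMDP)
$\M=(\X,x_0,\U,\Tr,h,\Y)$ consists of a state space, an initial state, an
input space, a transition kernel $\Tr(\cdot|x,u)$, and an output map $h$
into a metric space $(\Y,\mathbf d_\Y)$. The components of other gMDPs
$\Mh$ and $\Mt$ are marked with hats and tildes. All models share the
output space.

\subsection{Sub-simulation relations and control refinement}
A controller for $\Mh$ is run on $\M$ through two probability kernels. The
\emph{interface function} draws the input
$u\sim\mathbf i(\cdot|\hat x,x,\hat u)$. Once the successor $x^+$ has been
observed, the \emph{state mapping} draws
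$\hat x^+\sim\mathbf s(\cdot|\hat x,x,x^+,\hat u)$. We abbreviate
$\Tr(\cdot|x,\mathbf i):=\int\Tr(\cdot|x,u)\,\mathbf i(du|\hat x,x,\hat u)$.
The next two definitions restate \cite[Definitions~5--7]{source}. As in
\cite[Theorem~5]{source}, $\delta$ may be a function of $(\hat x,\hat u)$.

\begin{definition}[Sub-simulation relation (SSR)]\label{def:ssr}
We write $\Mh\preceq^\delta_\varepsilon\M$ if there are a relation
$\rel\subset\Xh\times\X$ containing $(\hat x_0,x_0)$, an interface function
$\mathbf i$, and a sub-probability kernel $\Wt(\cdot|\hat x,x,\hat u)$ on
$\Xh\times\X$ such that, for all $(\hat x,x)\in\rel$ and all $\hat u$,
\begin{itemize}
\item[(a)] $\mathbf d_\Y(\hat h(\hat x),h(x))\le\varepsilon$;
\item[(b)] $\Wt$ is concentrated on $\rel$;
\item[(c)] the two marginals of $\Wt$ are at most
$\hat\Tr(\cdot|\hat x,\hat u)$ and $\Tr(\cdot|x,\mathbf i)$, respectively;
\item[(d)] the mass of $\Wt$ is at least $1-\delta(\hat x,\hat u)$.
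\end{itemize}
\end{definition}
Conditions (b)--(d) say that $\Wt$ is a \emph{sub-probability coupling} of
the two transitions over $\rel$.

\begin{definition}[Valid control refinement]\label{def:valid}
A state mapping $\mathbf s$ gives a \emph{valid control refinement} for this
SSR if, for all $(\hat x,x)\in\rel$ and all $\hat u$, the measure
\begin{equation}\label{eq:composed}
\Tr_\times(d\hat x^+\!\times dx^+):=
\mathbf s(d\hat x^+|\hat x,x,x^+,\hat u)\,\Tr(dx^+|x,\mathbf i)
\end{equation}
satisfies $\Tr_\times\ge\Wt(\cdot|\hat x,x,\hat u)$.
\end{definition}

\subsection{Problem statement}
On $\X=\mathbb R^n$, consider the models
\begin{equation}\label{eq:model}
\M(\theta):\quad x_{k+1}=\theta\T f(x_k,u_k)+w_k,\quad y_k=h(x_k),
\end{equation}
with a common initial state and known maps $f:\X\times\U\to\mathbb R^m$
and $h$. The $w_k$ are independent with law $\mathcal N(0,\Sigma)$, where
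$\Sigma$ is known and positive definite. Their density is denoted by $g$.
The parameter $\theta\in\mathbb R^{m\times n}$ has columns
$\theta_1,\dots,\theta_n$, which we stack into
$\bar\theta\in\mathbb R^{mn}$.

Given data $\mathcal D$, Bayesian linear regression assigns to the stacked
true parameter $\bar\theta^*$ a posterior $\mathcal N(\mu_N,\Sigma_N)$ with
$\Sigma_N$ positive definite. The formulas for $\mu_N$ and $\Sigma_N$ play
no role below. Let $\hat\theta$ be the matrix that stacks to $\mu_N$, and
let $\Mh:=\M(\hat\theta)$ be the nominal model. For a threshold $c\ge0$,
define
\begin{align*}
\Theta_c&:=\{\theta:(\bar\theta-\mu_N)\T\Sigma_N^{-1}(\bar\theta-\mu_N)\le c\},\\
\sigma(x,u)&:=\sqrt{\norm{\Sigma^{-1}}\,\norm{\Sigma_N}}\;\norm{f(x,u)},\\
\delta_c(x,u)&:=1-2\cdf\big(-\tfrac12\sqrt c\,\sigma(x,u)\big).
\end{align*}
The parameter set and the error bound of \cite[Theorem~5]{source} are
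$\Theta_c$ and $\delta_c$ for
\begin{equation}\label{eq:calpha}
c=c_\alpha:=n\cdot\chi^{-1}(1-\alpha|n).
\end{equation}
Problem~\ref{prob:main} thus asks for a proof that
$\Mh\preceq_0^{\delta_c}\M(\theta)$ for all $\theta\in\Theta_c$, with a
valid control refinement that does not involve $\theta$.

\section{Simulation Relations via Density Overlap}\label{sec:ssr}
We keep the construction of \cite{source}. The interface is $u=\hat u$, the
relation is the diagonal $\rel:=\{(x,x):x\in\X\}$, and the state mapping is
\begin{equation}\label{eq:statemap}
\hat x^+=x^++\hat\theta\T\big(f(\hat x,\hat u)-f(x,u)\big).
\end{equation}
None of these involves $\theta$. With
$\gamma:=(\theta-\hat\theta)\T f(x,u)$, let $\Wt(\cdot|\hat x,x,\hat u)$ be
the image of the measure $\min\{g(w),g(w+\gamma)\}\,dw$ under
\begin{equation}\label{eq:kernel}
w\mapsto\big(\hat\theta\T f(\hat x,\hat u)+\gamma+w,\ \theta\T f(x,u)+w\big).
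\end{equation}
By Tonelli's theorem, $\Wt$ is a sub-probability kernel. It is the kernel
of \cite{source}, where the image measure is written as an integral of
three Dirac measures.

\begin{theorem}[SSR on the posterior ellipsoid]\label{thm:ssr}
Consider the models \eqref{eq:model}, and let $c\ge0$ and
$\theta\in\Theta_c$. Then $\Mh\preceq_0^{\delta_c}\M(\theta)$ with the
interface $u=\hat u$, the diagonal relation, and the kernel $\Wt$. The state
mapping \eqref{eq:statemap} gives a valid control refinement.
\end{theorem}

\begin{proof}
The models share their initial state and output map, so
$(\hat x_0,x_0)\in\rel$ and (a) holds with $\varepsilon=0$. Fix $\hat x=x$
and $\hat u=u$, and write $f=f(x,u)$. The successor densities of
$\M(\theta)$ and $\Mh$ are $p(\xi)=g(\xi-\theta\T f)$ and
$\hat p(\xi)=g(\xi-\hat\theta\T f)$.

For a function $a\ge0$, let $\Delta[a]$ be the image of $a(\xi)\,d\xi$
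under $\xi\mapsto(\xi,\xi)$. This measure is concentrated on $\rel$, has
both marginals equal to $a(\xi)\,d\xi$, and increases with $a$.
Substituting $\xi=\theta\T f+w$ in \eqref{eq:kernel}, and noting that
\eqref{eq:statemap} reads $\hat x^+=x^+$, we get
\begin{equation}\label{eq:diag}
\Wt=\Delta[\min\{p,\hat p\}],\qquad \Tr_\times=\Delta[p].
\end{equation}
Since $\min\{p,\hat p\}$ is at most $p$ and at most $\hat p$, this proves
(b), (c), and validity.

For (d), put $\rho:=\norm{\Sigma^{-1/2}\gamma}$. Applying $\Sigma^{-1/2}$
and then an orthogonal map makes the noise standard normal and sends
$\gamma$ to $(\rho,0,\dots,0)$. The last $n-1$ coordinates integrate to
one, and splitting the first at $-\rho/2$ gives
\begin{equation}\label{eq:overlap}
\begin{split}
\int\min\{p,\hat p\}\,d\xi
&=\int_{\mathbb R}\min\{\varphi(z),\varphi(z+\rho)\}\,dz\\
&=2\cdf(-\rho/2).
\end{split}
\end{equation}
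By Cauchy--Schwarz and $\Sigma_N^{-1}\succeq I/\norm{\Sigma_N}$,
\begin{equation}\label{eq:rho}
\begin{split}
\rho^2&\le\norm{\Sigma^{-1}}\sum_{j=1}^n\big((\theta_j-\hat\theta_j)\T f\big)^2\\
&\le\norm{\Sigma^{-1}}\,\norm f^2\,\norm{\bar\theta-\mu_N}^2
\le c\,\sigma(x,u)^2 .
\end{split}
\end{equation}
Hence the mass \eqref{eq:overlap} is at least $1-\delta_c(x,u)$.
\end{proof}

The case $c=c_\alpha$ is \cite[Theorem~5]{source}, for every
$\alpha\in(0,1)$.

\begin{remark}[Sink states]
For computations, \cite{source} restricts the state to a bounded set and
sends every exit to a sink. This applies one and the same map to both
successors. Taking images under that map preserves the diagonal,
inequalities between measures, and total mass. The conclusion of
Theorem~\ref{thm:ssr} is therefore unchanged.
\end{remark}

\section{Temporal Logic Control via Posterior Averaging}\label{sec:control}
We now turn \eqref{eq:overlap} and \eqref{eq:rho} into bounds on the
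satisfaction probability. The controller may be designed on a further
abstraction $\Mt$, such as a discretization of the nominal model.

\subsection{Robust satisfaction probability}
Let $\psi$ be a syntactically co-safe linear temporal logic (scLTL) formula
over the labels $\mathcal L(y)$ of the outputs. There is a deterministic
finite automaton, with locations $Q$, initial location $q_0$, transition
function $\tau$, and accepting set $F$, such that a word satisfies $\psi$
exactly when its run visits $F$ \cite{kv}. Put
\[
\tau_\varepsilon(q,\tilde x):=\{\tau(q,\mathcal L(y)):
\mathbf d_\Y(y,\tilde h(\tilde x))\le\varepsilon\}.
\]
We take this set to depend measurably on $\tilde x$, so that the recursion
below is defined. For $\varepsilon=0$ this is automatic.

Fix a stationary policy $\pi$ that draws $\tilde u$ given $(\tilde x,q)$,
and a function $\delta(\tilde x,\tilde u)\ge0$. For $V$ with values in
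$[0,1]$, the robust operator of \cite{hs,source} is given by
\begin{align*}
\mathbf GV(\tilde x,q)&:=\min_{q^+\in\tau_\varepsilon(q,\tilde x)}
\max\{\mathbf 1_F(q^+),V(\tilde x,q^+)\},\\
\mathbf T^\pi V(\tilde x,q)&:=\max\Big\{0,\
\E\Big[\int\mathbf GV(\cdot,q)\,d\tilde\Tr-\delta\Big]\Big\}.
\end{align*}
Here $\tilde\Tr$ and $\delta$ are evaluated at $(\tilde x,\tilde u)$, and
$\E$ averages over $\tilde u$. The iterates $V_0:=0$,
$V_{l+1}:=\mathbf T^\pi V_l$ increase to a limit $V_\infty$. The
\emph{robust satisfaction probability} of $\pi$ is
$\Sat:=\mathbf GV_\infty(\tilde x_0,q_0)$. When $\inf\delta>0$ and $\pi$ is
the maximizing policy of \cite[Proposition~1]{source}, this is the value
$\mathcal S^*_{\varepsilon,\delta}$ of that paper (see the Appendix).

The \emph{refined controller} $\Ca$ stores $(\tilde x,q)$. It draws
$\tilde u$ from $\pi$ and $u$ from $\mathbf i$. After observing $x^+$, it
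draws $\tilde x^+$ from $\mathbf s$ and moves to
\begin{equation}\label{eq:qplus}
q^+:=\tau\big(q,\mathcal L(h(x^+))\big).
\end{equation}
Its memory starts at $(\tilde x_0,\tau(q_0,\mathcal L(h(x_0))))$.

\subsection{Averaging over the parameter}
In this subsection, $\M_0$ is any gMDP, with kernel $\Tr_0$. The models
$\M(\theta)$ need not have the form \eqref{eq:model}. They differ from
$\M_0$ only in their kernels $\Tr_\theta$, and we suppose that
\begin{equation}\label{eq:onestep}
\int H\,d\Tr_\theta(\cdot|x,u)\ge\int H\,d\Tr_0(\cdot|x,u)-e_\theta(x,u)
\end{equation}
for all $H:\X\to[0,1]$. Both $\Tr_\theta$ and the error $e_\theta\in[0,1]$
are jointly Borel in $(\theta,x,u)$.

\begin{proposition}[Averaged transfer]\label{prop:avg}
Let $\Mt\preceq_\varepsilon^{\delta'}\M_0$ with a relation $\rel$ and a valid
control refinement, and let $\Ca$ be the refinement of $\pi$. Let $\nu$ be a
probability distribution of $\theta$, and put
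$\bar e:=\int e_\theta\,\nu(d\theta)$. If
\begin{equation}\label{eq:budget}
\delta(\tilde x,\tilde u)\ge\delta'(\tilde x,\tilde u)
+\int\bar e(x,u)\,\mathbf i(du|\tilde x,x,\tilde u)
\end{equation}
for all $(\tilde x,x)\in\rel$ and all $\tilde u$, then
\[
\int\Prob(\Ca\times\M(\theta)\vDash\psi)\,\nu(d\theta)\ge\Sat .
\]
\end{proposition}

\begin{proof}
Let $J_\theta(\tilde x,x,q)$ be the probability that $\Ca\times\M(\theta)$,
started from $(\tilde x,x,q)$, is in $F$ at some time $k\ge0$. It is jointly
Borel, being the limit of its finite-horizon versions. Put
$J:=\int J_\theta\,\nu(d\theta)$, and note that $J=1$ when $q\in F$.

Fix $(\tilde x,x)\in\rel$ and $q$. With $q^+$ as in \eqref{eq:qplus}, let
\[
H_\theta(x^+):=\int J_\theta(\tilde x^+,x^+,q^+)\,
\mathbf s(d\tilde x^+|\tilde x,x,x^+,\tilde u).
\]
Conditioning on the first step and applying \eqref{eq:onestep} gives
\[
J_\theta(\tilde x,x,q)\ge
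\E\Big[\int H_\theta\,d\Tr_0(\cdot|x,u)-e_\theta(x,u)\Big],
\]
where $\E$ averages over $\tilde u$ and $u$. No kernel on the right depends
on $\theta$. By Fubini's theorem and \eqref{eq:budget},
\begin{equation}\label{eq:averaged}
J(\tilde x,x,q)\ge
\E\Big[\int J(\tilde x^+,x^+,q^+)\,d\Tr_\times+\delta'-\delta\Big],
\end{equation}
where $\Tr_\times$ is composed from $\mathbf s$ and $\Tr_0$ as in
\eqref{eq:composed}.

We show by induction that $J(\tilde x,x,q)\ge V_l(\tilde x,q)$ on
$\rel\times Q$. This is clear for $l=0$. Suppose it holds for $l$. For
$(\tilde x^+,x^+)\in\rel$, condition (a) gives
$q^+\in\tau_\varepsilon(q,\tilde x^+)$, so
\begin{equation}\label{eq:JG}
J(\tilde x^+,x^+,q^+)\ge\mathbf GV_l(\tilde x^+,q).
\end{equation}
With $\Wt$ the kernel of the SSR, it follows that
\[
\int J\,d\Tr_\times\ge\int\mathbf GV_l\,d\Wt
\ge\int\mathbf GV_l\,d\tilde\Tr-\delta'.
\]
The first step uses $\Tr_\times\ge\Wt$ and (b). The second holds because,
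by (c) and (d), $\tilde\Tr$ exceeds the first marginal of $\Wt$ by a
positive measure of mass at most $\delta'$. Together with
\eqref{eq:averaged} and $J\ge0$, this gives $J\ge V_{l+1}$. Finally, apply
\eqref{eq:JG} to the initial states with $q=q_0$, and let $l\to\infty$.
\end{proof}

\begin{remark}[Recovering the bound with a credible set]
Take $\M_0=\M(\theta)$, let $\nu$ be the point mass at $\theta$, and set
$e_\theta=0$. This gives $\Prob(\Ca\times\M(\theta)\vDash\psi)\ge\Sat$ for
any SSR $\Mt\preceq_\varepsilon^\delta\M(\theta)$ with a valid refinement.
If one refinement serves all $\theta$ in a set of posterior mass at least
$1-\alpha$, integrating over that set gives the bound $(1-\alpha)\Sat$ of
\cite[Theorem~4]{source}.
\end{remark}

\subsection{A guarantee without a credible set}
We return to the models \eqref{eq:model}. The posterior satisfaction
probability $\Prob(\Ca\times\M(\theta^*)\vDash\psi\,|\,\mathcal D)$ is the
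mean of $\Prob(\Ca\times\M(\theta)\vDash\psi)$ under
$\bar\theta\sim\mathcal N(\mu_N,\Sigma_N)$.

\begin{theorem}[Posterior satisfaction probability]\label{thm:post}
Consider the models \eqref{eq:model} and an scLTL formula $\psi$. Let
$\Mt\preceq_\varepsilon^{\delta'}\Mh$ with a valid control refinement, and
let $\Ca$ be the refinement of $\pi$. Let $c\ge0$, and suppose that
\eqref{eq:budget} holds with $\delta_c$ in place of $\bar e$. Then
\begin{itemize}
\item[(i)] $\Prob(\Ca\times\M(\theta)\vDash\psi)\ge\Sat$ for all
$\theta\in\Theta_c$;
\item[(ii)] $\Prob(\Ca\times\M(\theta^*)\vDash\psi\,|\,\mathcal D)\ge\Sat$
if $c\ge n$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\M_0=\Mh$ and $e_\theta:=1-2\cdf(-\rho/2)$. The identity
\eqref{eq:overlap} holds for every $\theta$, so for $0\le H\le1$,
\[
\int Hp\ge\int H\min\{p,\hat p\}\ge\int H\hat p-e_\theta .
\]
This is \eqref{eq:onestep}. By Proposition~\ref{prop:avg}, it remains to
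check that $\bar e\le\delta_c$. For (i), $\nu$ is the point mass at
$\theta$, and this is \eqref{eq:rho}.

For (ii), $\nu$ is the posterior. Each $(\theta_j-\hat\theta_j)\T f$ then
has mean zero and variance at most $\norm{\Sigma_N}\norm f^2$. The first
inequality in \eqref{eq:rho}, which holds for every $\theta$, gives
$\E_\nu\rho^2\le n\sigma^2$, hence $\E_\nu\rho\le\sqrt n\,\sigma$. The
function $\rho\mapsto1-2\cdf(-\rho/2)$ has derivative $\varphi(\rho/2)$, so
it is increasing and concave on $[0,\infty)$. Jensen's inequality yields
$\bar e\le\delta_n\le\delta_c$.
\end{proof}

When no further abstraction is used, take $\Mt=\Mh$ with the diagonal
relation, $u=\tilde u$, $\tilde x^+=x^+$, $\varepsilon=\delta'=0$, and
$\delta=\delta_c$. Then $\Ca$ is the controller obtained from the
refinement of Theorem~\ref{thm:ssr}.

\begin{remark}[Admissible confidence levels]
A chi-squared variable with $n\ge1$ degrees of freedom lies in $[0,1]$ with
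probability at most $2\cdf(1)-1<0.69$. Hence $c_\alpha\ge n$ for every
$\alpha\le0.31$, and part (ii) then applies to the error bound of
\cite{source}.
\end{remark}

\section{Case Study}\label{sec:case}
The package delivery and Van der Pol examples of \cite{source} both have
$n=2$, $m=4$, and $\alpha=0.1$. Formula \eqref{eq:calpha} gives
$c_\alpha=4\ln10\approx9.21$. Under the posterior, the quadratic form that
defines $\Theta_c$ is chi-squared with $mn=8$ degrees of freedom. With
$t=c_\alpha/2$, we obtain
\[
\Prob(\theta^*\in\Theta_{c_\alpha}|\mathcal D)
=1-e^{-t}\Big(1+t+\frac{t^2}2+\frac{t^3}6\Big)\approx0.675 .
\]
This ellipsoid is therefore not a credible set of level $0.9$, which would
take $c=\chi^{-1}(0.9|8)\approx13.36$. The SSR is unaffected, since it is a
statement about the points of the ellipsoid. However, the hypothesis of
\cite[Theorem~4]{source} is not met at level $0.9$.

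Theorem~\ref{thm:post}(ii) does not need that hypothesis. As
$c_\alpha\ge2$, it gives the lower bound $\Sat$, and in particular
$0.9\,\Sat$, with the parametric error $\delta_{c_\alpha}$ unchanged. It
also permits $c=2$. As $\sigma\to0$, this divides the parametric error by
$\sqrt{c_\alpha/2}\approx2.15$. These figures concern the formulas in
\cite{source}; we have not rerun its numerical experiments.

\section{Discussion and Conclusions}\label{sec:discussion}
We have proved \cite[Theorem~5]{source} at full strength from the
definitions. Four of the five parts of the original proof establish the
support, the two marginal bounds, and the validity of the refinement. All
four are replaced by \eqref{eq:diag}. In particular, we do not invoke the
existence theorem for refinements, which rests on completing and
disintegrating a coupling. The remaining part passes through a Gaussian
half-space probability, a quadratically constrained program, and Kronecker
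products. It is replaced by \eqref{eq:overlap} and \eqref{eq:rho}. The same
two formulas lead to the posterior guarantee for $c\ge n$ without
chi-squared quantiles or the transitivity of SSRs.

Theorems~\ref{thm:ssr} and~\ref{thm:post} keep the standing assumptions of
\cite[Theorem~5]{source}: full state observation, linearity in the
parameters, and Gaussian noise of known, nonsingular covariance.
Theorem~\ref{thm:post}(ii) bounds a posterior mean. It does not assert that
the bound holds for each parameter in a set of mass $1-\alpha$. That form
of guarantee follows from Theorem~\ref{thm:post}(i) with
$c=\chi^{-1}(1-\alpha|mn)$.

\begin{thebibliography}{12}
\bibitem{source}
O.~Sch\"on, B.~van Huijgevoort, S.~Haesaert, and S.~Soudjani.
Bayesian formal synthesis of unknown systems via robust simulation
relations. arXiv:2304.07428, 2023.

\bibitem{hsa}
S.~Haesaert, S.~Soudjani, and A.~Abate.
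Verification of general Markov decision processes by approximate similarity
relations and policy refinement.
\emph{SIAM J. Control Optim.}, 55(4), 2017. arXiv:1605.09557.

\bibitem{hs}
S.~Haesaert and S.~Soudjani.
Robust dynamic programming for temporal logic control of stochastic
systems. \emph{IEEE Trans. Autom. Control}, 66(6), 2021. arXiv:1811.11445.

\bibitem{cdc}
O.~Sch\"on, B.~van Huijgevoort, S.~Haesaert, and S.~Soudjani.
Correct-by-design control of parametric stochastic systems.
In \emph{IEEE Conf. Decision and Control}, 2022. arXiv:2210.08269.

\bibitem{ba}
T.~Badings and A.~Abate.
Probabilistic alternating simulations for policy synthesis in uncertain
stochastic dynamical systems. arXiv:2508.05062, 2025.

\bibitem{nmsa}
M.~Nazeri, F.~B. Mathiesen, S.~Soudjani, and A.~Abate.
Data-driven factored abstractions of stochastic systems.
arXiv:2611.24663, 2026.

\bibitem{lindvall}
T.~Lindvall. \emph{Lectures on the Coupling Method}. Wiley, 1992.

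\bibitem{vhh}
B.~van Huijgevoort and S.~Haesaert.
Similarity quantification for linear stochastic systems: A coupling
compensator approach. \emph{Automatica}, 144, 2022.

\bibitem{ks}
M.~Kearns and S.~Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49, 2002.

\bibitem{mopo}
T.~Yu, G.~Thomas, L.~Yu, S.~Ermon, J.~Zou, S.~Levine, C.~Finn, and T.~Ma.
MOPO: Model-based offline policy optimization.
In \emph{NeurIPS}, 2020. arXiv:2005.13239.

\bibitem{ssl}
J.~Sorg, S.~Singh, and R.~L. Lewis.
Variance-based rewards for approximate Bayesian reinforcement learning.
In \emph{UAI}, 2010. arXiv:1203.3518.

\bibitem{kv}
O.~Kupferman and M.~Y. Vardi.
Model checking of safety properties.
\emph{Formal Methods in System Design}, 19(3), 2001.
\end{thebibliography}

\appendix[The Value of a Maximizing Policy]
In \cite[Proposition~1]{source}, the value
$\mathcal S^*_{\varepsilon,\delta}$ is $\mathbf GV(\tilde x_0,q_0)$, where
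$V=\sup_{\pi'}\mathbf T^{\pi'}V$ and the supremum is attained by a policy
$\pi$. Thus $V=\mathbf T^\pi V$. We check that
$\eta:=\min\{1,\inf\delta\}>0$ implies $V=V_\infty$, and hence
$\mathcal S^*_{\varepsilon,\delta}=\Sat$. Uniqueness statements of this kind
are due to \cite{hs}.

Monotonicity gives $V_\infty\le V$, and monotone convergence gives
$\mathbf T^\pi V_\infty=V_\infty$. Suppose that $V\le a+(1-a)V_\infty$ for
some $a\in[0,1]$, as is the case for $a=1$. Then
$\mathbf GV\le a+(1-a)\mathbf GV_\infty$, so
\[
\E\Big[\int\mathbf GV\,d\tilde\Tr-\delta\Big]
\le a(1-\eta)+(1-a)V_\infty .
\]
The right-hand side is nonnegative and therefore also bounds
$\mathbf T^\pi V=V$. Hence $V\le a'+(1-a')V_\infty$ with $a'=a(1-\eta)$.
Iterating drives $a$ to zero and gives $V\le V_\infty$.

\end{document}
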